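# The Value of the Radius: Sharp Lower Bounds for Elliptical Component Analysis under Every Radial Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elliptical component analysis (ECA) estimates the leading eigenvector of elliptical data at a rate that does not involve the radial law. Its optimality rests on lower bounds for one radial law, the Gaussian. We determine how much can be gained when the radial law is known and as favorable as possible. Let $n$ be the sample size, $d$ the dimension, and $N=d(d+1)/2$. The largest gain replaces $1/n$ in the risk by $1/n-1/N$. In the non-sparse setting, we obtain the exact local minimax constant for all $d\ll n<N$. In the sparse setting, the results have two parts: (i) for every radial law and $n/N$ bounded away from one, the risk is asymptotically at least $2g(s-1)\log(d/s)(1/n-1/N)$, where $s$ is the sparsity and $g$ the usual eigengap factor; (ii) for a constant radius, $n\asymp d^2$ and $s\to\infty$, a convex program followed by thresholding attains this bound. Thus sparse ECA is rate optimal at each individual radial law until $n$ approaches $N$. At $n=N$, exact recovery becomes possible.

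## 1 Introduction

Estimating principal components from non-Gaussian data is a basic task in multivariate analysis. Let $X_1,\dots,X_n$ be independent copies of
$$X=\mu+\xi\,\Sigma^{1/2}U\in\mathbb R^d, \tag{1.1}$$
where $U$ is uniform on the unit sphere and the radius $\xi>0$ is independent of $U$. The target is the leading eigenvector $u_1(\Sigma)$, and the loss is the squared sine of the angle.

Han and Liu (2018) proposed ECA for this problem. Under spectral conditions, its loss is $O_P(r^*(\Sigma)\log d/n)$, where $r^*(\Sigma)=\operatorname{Tr}(\Sigma)/\lambda_1(\Sigma)$. When $u_1(\Sigma)$ is $s$-sparse, sparse ECA has loss $O_P(s\log(ed/s)/n)$. Neither rate involves $\xi$. The second is minimax optimal over the elliptical family because that family contains the Gaussian.

This leaves open whether ECA can be improved at other radial laws. It normalizes every vector it uses, and lengths can be very informative. In fixed dimension, the efficient information for the eigenvectors is unbounded as the radial law varies. In high dimensions, the spiked models behind the Gaussian lower bounds can become trivial: if $\xi$ is constant, $4s$ observations determine an $s$-sparse spike exactly (Proposition 2.1).

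We show that this advantage disappears when the rest of $\Sigma$ is unknown, as it is in the ECA model, and returns only at quadratic sample sizes.

(i) In the non-sparse setting, the local minimax risk of every radial law lies asymptotically between $\Gamma(1/n-1/N)$ and $\Gamma/n$. Here $\Gamma/n$ is the first-order risk of Gaussian PCA.

(ii) In the sparse setting, the rate of sparse ECA cannot be improved at any radial law while $n/N$ stays away from one. This includes the regime $n\ll d$.

(iii) At a constant radius, a convex program attains the lower bounds, including their constants, in the regimes of Table 1.

**Table 1.** Lower bounds valid for every radial law, up to factors $1+o(1)$. The theorems give the full conditions.

| setting | lower bound | range of $n$ | attained at $\xi\equiv1$ |
|---|---|---|---|
| non-sparse, local | $\Gamma\,(1/n-1/N)$ | $d\ll n<N$ | throughout the range |
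| sparse | $2g(s-1)\log(d/s)\,(1/n-1/N)$ | $s\log(d/s)\ll n\le(1-\omega_0)N$ | in rate throughout; in constant if $n\asymp d^2$, $s\to\infty$ |

### 1.1 Related Works

Lower bounds for Gaussian sparse PCA are given by Vu and Lei (2012, 2013), Birnbaum et al. (2013), and Cai et al. (2013). Randomization extends them to Gaussian scale mixtures, but not to general radial laws. Koltchinskii and Lounici (2017) study the first-order risk of Gaussian PCA in growing dimension. Efficiency at a specified smooth radial density is understood in fixed dimension (Hallin and Paindaveine, 2006; Hallin et al., 2014). To our knowledge, no earlier lower bound for these problems holds at every radial law.

Our question is related to random ellipsoid fitting, which asks whether some ellipsoid passes through $n$ Gaussian points (Saunderson et al., 2012; Bandeira et al., 2023). Its threshold $d^2/4$ was recently established (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026). Here a fitting ellipsoid exists by construction, and we ask how accurately the points determine it. We borrow the minimum-norm perturbation used in that literature (Potechin et al., 2023; Bandeira et al., 2023), but need none of its threshold theorems.

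The closest work on risk is by Maillard et al. (2024). They derive the Bayes error for a Wishart matrix observed through $n\asymp d^2$ quadratic measurements, using the replica method and a proof sketch. The quantity $1-2n/d^2$ appears in their formula. Their design is independent of the unknown matrix, and there is no sparsity.

Our proofs adapt three further ideas. The first is the van Trees inequality (Gill and Levit, 1995), with the score projected as in constrained Cramér–Rao bounds (Gorman and Hero, 1990). In our case the constraints come from the data. The second is the cancellation of first-order terms between opposite shifts, familiar from Pfister (1981). The third is the block prior and thresholding analysis for sparse normal means (Donoho et al., 1992; Johnstone, 2019).

### 1.2 Notation

Let $\mathrm{Sym}_q$ be the space of symmetric $q\times q$ matrices with the Frobenius inner product. Its dimension is $N_q=q(q+1)/2$. Put $\omega_q=1-n/N_q$, $N=N_d$ and $\omega=\omega_d$, so that $\omega/n=1/n-1/N$.

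We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $F^\circ$ for the traceless part of $F$. For $\Sigma$ with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$, let
$$\Gamma(\Sigma)=\sum_{k\ge2}\frac{\lambda_1\lambda_k}{(\lambda_1-\lambda_k)^2}.$$
The numbers $\delta\in(0,1/2)$, $\gamma>0$ and $\omega_0\in(0,1)$ are fixed, and $g=(1+\gamma)/\gamma^2$. Constants $c,C$ may depend on them. Limits are taken as $d\to\infty$ along any sequence satisfying the stated conditions. The law of $\xi$ may change along the sequence.

### 1.3 Paper Organization

Section 2 describes the most informative radial law. Sections 3 and 4 give the non-sparse and sparse lower bounds. Section 5 gives estimators attaining them. All proofs are in Appendix A.

## 2 Background

### 2.1 Minimax Risk at a Given Radial Law

We suppose that $\mu=0$ and the law of $\xi$ are known. Our lower bounds therefore also apply when they are unknown. For a class $\Theta$ of positive definite matrices, define
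$$\mathcal M(\Theta,\xi)=\inf_{\hat u}\sup_{\Sigma\in\Theta}\mathbb E\sin^2\angle(\hat u,u_1(\Sigma)),$$
where randomized estimators are allowed. From a sample with $\xi\equiv1$, one can simulate a sample with any radial law by multiplying by independent radii. Hence
$$\mathcal M(\Theta,\xi)\ge\mathcal M(\Theta,1). \tag{2.1}$$

### 2.2 The Constant Radius

Let $\xi\equiv1$ and $\Omega=\Sigma^{-1}$. The data are equivalent to $(V,y)$, where
$$V_i=X_i/\|X_i\|_2,\qquad y_i=\|X_i\|_2^{-2}=V_i^T\Omega V_i .$$
The directions have the angular Gaussian density (Tyler, 1987)
$$\det(\Omega)^{n/2}\prod_{i=1}^n(V_i^T\Omega V_i)^{-d/2} \tag{2.2}$$
with respect to the product of uniform measures. Define
$$L(V)=\{H\in\mathrm{Sym}_d:\ V_i^THV_i=0\text{ for all }i\},$$
and let $\Pi_V$ be the orthogonal projection onto $L(V)$. A nonzero quadratic form vanishes on a null set, so $\dim L(V)=(N-n)_+$ almost surely.

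Moving $\Omega$ along $L(V)$ leaves the data unchanged and alters only the determinant in (2.2). All our lower bounds use this fact.

**Proposition 2.1.** Let $\xi\equiv1$.

(i) If $n\ge N$, the data determine $\Sigma$ almost surely.

(ii) In the model $\Sigma=I+\gamma uu^T$ with $\|u\|_2=1$ and $\|u\|_0\le s\le d/2$, the data determine $\pm u$ almost surely when $n\ge4s$.

Part (ii) is the standard uniqueness argument of sparse phase retrieval. It shows that the usual least favorable family cannot serve here.

## 3 Lower Bounds: Non-Sparse Setting

Let $\Sigma_0\succ0$ satisfy $\delta\le\lambda_2(\Sigma_0)/\lambda_1(\Sigma_0)\le1-\delta$. Its other eigenvalues are arbitrary. Consider the neighborhood
$$\Theta_{\rm loc}=\{\Sigma_0^{1/2}M^{-1}\Sigma_0^{1/2}:\ M\in\mathrm{Sym}_d,\ \|M-I\|_2\le\eta\}.$$

**Theorem 3.1.** Suppose that $n<N$, $\eta\to0$ and $\eta^2n/d\to\infty$. Then, uniformly in the law of $\xi$,
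$$(1-o(1))\,\Gamma(\Sigma_0)\Big(\frac1n-\frac1N\Big)\le\mathcal M(\Theta_{\rm loc},\xi)\le(1+o(1))\frac{\Gamma(\Sigma_0)}{n}.$$

**Remark 3.2.** For $d\ll n\ll d^2$, all radial laws have the same local minimax risk to first order. The lower bound has relative error $o(1)$ even at $n=N-1$, and Theorem 5.1 shows that it is attained there too.

The next theorem allows $n\ll d$. It shows that, at any radial law, the non-sparse ECA rate can be improved by at most a logarithmic factor.

**Theorem 3.3.** Let $\Theta^{(r)}=\{\Sigma\succ0:\lambda_1\ge(1+\gamma)\lambda_2,\ r^*(\Sigma)\le r\}$. Suppose that $n\to\infty$, $\omega\ge\omega_0$ and $4\le r\le\min(n,d)$. Then, for large $d$ and every law of $\xi$,
$$\mathcal M(\Theta^{(r)},\xi)\ge c\,r/n.$$

## 4 Lower Bounds: Sparse Setting

Define
$$\Theta_s=\{\Sigma\succ0:\ \|u_1(\Sigma)\|_0\le s,\ \ \lambda_1\ge(1+\gamma)\lambda_2,\ \ \lambda_1\le3(1+\gamma)\lambda_d\}.$$

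**Theorem 4.1.** Suppose that $s\ge2$, $s/d\to0$, $s\log(d/s)/n\to0$ and $\omega\ge\omega_0$. Then, uniformly in the law of $\xi$,
$$\mathcal M(\Theta_s,\xi)\ge(2-o(1))\,g\,(s-1)\log(d/s)\Big(\frac1n-\frac1N\Big).$$

The condition number is bounded on $\Theta_s$. Theorem 3.5 and Corollary 4.1 of Han and Liu (2018), with their $\alpha$ set to $1/n$, therefore bound the risk of sparse ECA by $Cs\log(ed/s)/n$. So that estimator, which knows neither $\mu$ nor the radial law, matches the best possible rate at each radial law separately.

Theorems 3.3 and 4.1 follow from a comparison inequality. Write $d=p+q$ and fix $b>0$. Draw $B\in\mathrm{Sym}_q$ from the density
$$\pi(B)\propto\exp\big(-q^{3/2}\|B-I\|_F^2/2\big)\,\mathbb 1\{\|B-I\|_2<2q^{-1/8}\}. \tag{4.1}$$
For a positive definite $p\times p$ matrix $A$, draw $n$ observations with $\xi\equiv1$ and $\Sigma=\operatorname{diag}(A,bB^{-1})$. Let $\bar P_A$ be their joint law after averaging over $B$.

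**Theorem 4.2.** Let $A,A_0\succ0$ and $\Delta=A^{1/2}A_0^{-1}A^{1/2}-I$. Suppose that $n,q\to\infty$, that $\omega_q$ is bounded below by a positive constant, and that
$$\operatorname{Tr}\Delta=0,\qquad\|\Delta\|_F\to0,\qquad n\|\Delta\|_F^2\le q.$$
Put $K=n\|\Delta\|_F^2/(4\omega_q)$. For fixed $\varepsilon,t,x>0$, uniformly over events $E$,
$$\bar P_A(E)\le\exp\{(1+\varepsilon)(1+t)K+x/t\}\,\bar P_{A_0}(E)+e^{-x}+o(1).$$

**Remark 4.3.** To first order, $K$ is the Kullback–Leibler divergence between Gaussian samples of size $n/\omega_q$ with covariances $A$ and $A_0$. For $A\ne A_0$ and each fixed $B$, the two elliptical laws are mutually singular. Averaging over a perturbation of vanishing spectral norm restores a Gaussian-type bound.

## 5 Attaining the Bounds via a Convex Program

In this section $\xi\equiv1$. Let $\hat S=(d/n)\sum_iX_iX_i^T$ and $\tau=C_1\sqrt{d/n}$, where $C_1$ is a large absolute constant. Define
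$$\hat\Omega=\arg\max\Big\{\log\det\Omega:\ X_i^T\Omega X_i=1\ \text{for all }i,\ \ (1-\tau)\hat S^{-1}\preceq\Omega\preceq(1+\tau)\hat S^{-1}\Big\}. \tag{5.1}$$
This is the smallest ellipsoid through the data among those close to the sample covariance ellipsoid. Let $\tilde u=u_1(\hat\Omega^{-1})$, defined arbitrarily if the program is infeasible.

**Theorem 5.1.** Under the conditions of Theorem 3.1,
$$\sup_{\Sigma\in\Theta_{\rm loc}}\mathbb E\sin^2\angle(\tilde u,u_1(\Sigma))\le(1+o(1))\,\Gamma(\Sigma_0)\Big(\frac1n-\frac1N\Big).$$

In the sparse setting we apply soft thresholding, $v\mapsto\operatorname{sign}(v)(|v|-\theta)_+$, to the coordinates of $\tilde u$ and then normalize.

**Theorem 5.2.** Suppose that $n/N\to\alpha\in(0,1)$, $s\to\infty$ and $s/d\to0$. Then
$$\min_\xi\mathcal M(\Theta_s,\xi)=\mathcal M(\Theta_s,1)=(2+o(1))\,g\,s\log(d/s)\Big(\frac1n-\frac1N\Big).$$
The thresholded estimator attains this risk for a suitable $\theta^2=(2+o(1))\,g\,\omega\log(d/s)/n$.

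**Remark 5.3.** These estimators use the known center and radius. Their role is to show that bounds valid for every radial law cannot be raised. For $n=o(d^2)$, we claim that Theorem 4.1 is sharp only in rate.

## A Proofs

We use two elementary facts repeatedly. First, for unit vectors $\hat u$ and $u$,
$$\sin^2\angle(\hat u,u)=\tfrac12\|\hat u\hat u^T-uu^T\|_F^2\ge\sum_{k\ge2}(\hat u_1\hat u_k-u_1u_k)^2, \tag{A.1}$$
where subscripts denote coordinates.

Second, a quadratic form on $\mathrm{Sym}_d$ that is invariant under orthogonal conjugation is a symmetric quadratic in the eigenvalues. It is therefore a combination of $\|F^\circ\|_F^2$ and $(\operatorname{Tr}F)^2$. In particular, if a random matrix $S$ has a conjugation-invariant law and $H$ is traceless, then
$$\mathbb E\langle H,S\rangle^2=\|H\|_F^2\,\frac{\mathbb E\|S^\circ\|_F^2}{N-1}. \tag{A.2}$$

Let $U_1,\dots,U_n$ be independent and uniform on the sphere. Put $R=\|\Pi_UI\|_F^2$ and
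$$\mathcal G=\Big\{\Big\|\frac dn\sum_iU_iU_i^T-I\Big\|_2\le\tau\Big\}.$$
For $n\ge d$ and $C_1$ large, $\mathbb P(\mathcal G^c)\le2e^{-d}$ (Vershynin, 2010, Theorem 5.39). Three auxiliary lemmas are proved in Section A.5.

### A.1 Proofs of Results in Section 2

*Proof of Proposition 2.1.* Part (i) holds because $L(V)=\{0\}$.

For (ii), the identity $y_i=1-\gamma(u^TV_i)^2/(1+\gamma)$ reveals $|u^TV_i|$. If another $s$-sparse unit vector $v$ gives the same values, then $v-u$ or $v+u$ is orthogonal to at least $2s$ of the $V_i$. Both vectors are $2s$-sparse, and almost surely every $2s\times2s$ minor of $(V_1,\dots,V_n)$ is nonzero. Hence $v=\pm u$. ∎

### A.2 Proof of Theorem 3.1

Assume that $\Sigma_0=\Lambda$ is diagonal with decreasing entries and $\lambda_1=1$. Write $\Gamma=\Gamma(\Lambda)$. Then $\Gamma\ge\delta$ and $\operatorname{Tr}\Lambda\le1+\Gamma\le C\Gamma$.

For the lower bound, take $\xi\equiv1$ by (2.1). Multiply the data by $\Lambda^{-1/2}$, so that the precision matrix is $M=I+W$.

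**Step 1: the prior.** Let $\nu(W)$ be the spectral norm convolved with a smooth radial probability density supported in the Frobenius ball of radius $\eta/8$. Then $\nu$ is smooth, conjugation invariant, 1-Lipschitz, and within $\eta/8$ of $\|W\|_2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[3/4,\infty)$. Set
$$\pi_0(W)\propto e^{-\kappa\|W\|_F^2/2}\chi(\nu(W)/\eta)^2,\qquad\kappa=C_0d/\eta^2 .$$
This density is smooth and supported in $\|W\|_2<\eta$. Under the Gaussian factor alone, $\mathbb E\|W\|_2\le C\sqrt{d/\kappa}$. For large $C_0$, the cutoff therefore equals one with Gaussian probability at least $1/2$. It follows that
$$\mathbb E\|\nabla\log\pi_0\|_F^2\le4\kappa N+C/\eta^2\le CNd/\eta^2=o(nN). \tag{A.3}$$

**Step 2: integration by parts.** Define
$$S=S_1+S_2,\qquad S_1=\tfrac n2\Pi_VM^{-1},\qquad S_2=\Pi_V\nabla\log\pi_0 .$$
Fix $V$ and $H\in L(V)$. On each line $W+\mathbb RH$ the data are constant, and the joint density of $(V,W)$ is proportional to $\pi_0(W)\det(M)^{n/2}$. Integrating by parts on these lines gives
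$$\mathbb E[a\,\partial_H\phi]=-\mathbb E[a\,\phi\,\langle H,S\rangle]. \tag{A.4}$$
Here $a$ is any bounded function of the data, $H=H(V)\in L(V)$ is bounded, and $\phi(V,W)$ is smooth in $W$, with $\phi$ and its gradient bounded on the support of $\pi_0$.

Apply (A.4) with $a=1$ and $\phi=\frac n2\langle H,M^{-1}\rangle$, and sum over an orthonormal basis $(H_l)$ of $L(V)$. This gives
$$\mathbb E\langle S_1,S\rangle=\frac n2\,\mathbb E\sum_l\operatorname{Tr}\big[(M^{-1}H_l)^2\big]\le\frac{nN\omega}{2(1-\eta)^2}=:J^2 .$$
Write $\|F\|_{L^2}^2=\mathbb E\|F\|_F^2$. Since $\|S\|_{L^2}^2\le J^2+\|S_2\|_{L^2}\|S\|_{L^2}$, we obtain
$$\|S\|_{L^2}\le J+\|S_2\|_{L^2},\qquad\|S_1\|_{L^2}\le J+2\|S_2\|_{L^2}. \tag{A.5}$$

**Step 3: the average projection.** Write $V_i\propto M^{-1/2}U_i$, with $U$ independent of $M$. Then $L(V)=M^{1/2}L(U)M^{1/2}$. The formula $\|\Pi_VF\|_F=\sup_{H\in L(V)}\langle H,F\rangle/\|H\|_F$ gives
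$$\|\Pi_VF\|_F=(1+O(\eta))\,\|\Pi_U(M^{1/2}FM^{1/2})\|_F. \tag{A.6}$$
By invariance, there are $\beta,\rho\ge0$ such that, for deterministic $F$,
$$\mathbb E\|\Pi_UF\|_F^2=\beta\|F^\circ\|_F^2+\rho(\operatorname{Tr}F)^2/d .$$
Summing over an orthonormal basis gives $\beta(N-1)+\rho=N\omega$. Taking $F=I$ gives $\mathbb ER=d\rho$.

For every matrix function $F(W)$, it follows that
$$\|\Pi_VF(W)\|_{L^2}^2\le C(\omega+\rho)\|F(W)\|_{L^2}^2 . \tag{A.7}$$
By (A.3), $\|S_2\|_{L^2}^2=o(nN(\omega+\rho))$. By (A.6), $\|S_1\|_{L^2}^2=(1+o(1))n^2d\rho/4$. Hence (A.5) yields
$$n^2d\rho/4\le(1+o(1))\,nN\omega/2+o(nN\rho).$$
The last term can be absorbed on the left, since $N=o(nd)$. Therefore
$$\mathbb ER\le(2+o(1))\,N\omega/n. \tag{A.8}$$
The law of $R$ does not involve $\eta$, so (A.8) holds whenever $d\ll n<N$. We also conclude that
$$\rho=o(\omega),\qquad\beta=(1+o(1))\,\omega,\qquad\|S\|_{L^2}^2\le(1+o(1))\,nN\omega/2. \tag{A.9}$$

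**Step 4: derivatives of the eigenprojection.** Let $P(W)$ be the leading eigenprojection of $\Sigma=\Lambda^{1/2}M^{-1}\Lambda^{1/2}$. For $k\ge2$, put $\psi_k(W)=P(W)_{k1}$ and $\Psi_k=\nabla\psi_k(0)$.

Let $Y=\Lambda^{1/2}M^{-1}$, and let $Z$ be the pseudoinverse of $\lambda_1(\Sigma)I-\Sigma$. The derivative of a simple eigenprojection is
$$(\partial_HP)e_1=-ZYHY^TPe_1-PYHY^TZe_1 .$$
At $W=0$ this gives
$$\Psi_k=-\frac{\sqrt{\lambda_k}}{2(1-\lambda_k)}(e_1e_k^T+e_ke_1^T).$$
Thus the $\Psi_k$ are traceless and $\sum_k\|\Psi_k\|_F^2=\Gamma/2$.

By the eigengap, $P$, $Z$ and $Y$ are bounded in spectral norm and move by $O(\eta)$ from their values at zero. Also $\|Y\|_F^2=O(\operatorname{Tr}\Lambda)$ and $\|Y-\Lambda^{1/2}\|_F^2=O(\eta^2\operatorname{Tr}\Lambda)$. A linear map $H\mapsto QHv$ has Hilbert–Schmidt norm at most $\|Q\|_F\|v\|_2$. Consequently,
$$\sum_k\|\nabla\psi_k(W)-\Psi_k\|_F^2\le C\eta^2\operatorname{Tr}\Lambda=o(\Gamma). \tag{A.10}$$

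**Step 5: the lower bound.** Given an estimator, put $\hat\psi_k=\hat u_1\hat u_k$. Apply (A.4) with $H=\Pi_V\Psi_k$, first with $(a,\phi)=(1,\psi_k)$ and then with $(a,\phi)=(\hat\psi_k,1)$. We get
$$\sum_k\mathbb E\langle\nabla\psi_k,\Pi_V\Psi_k\rangle=\sum_k\mathbb E\big[(\hat\psi_k-\psi_k)\langle\Psi_k,S\rangle\big].$$

By (A.6) and (A.9), $\sum_k\|\Pi_V\Psi_k\|_{L^2}^2=(1+o(1))\omega\Gamma/2$. By (A.7), (A.9) and (A.10), $\sum_k\|\Pi_V(\nabla\psi_k-\Psi_k)\|_{L^2}^2=o(\omega\Gamma)$. So the left side equals $(1+o(1))\omega\Gamma/2$.

The law of $S$ is conjugation invariant, so (A.2) and (A.9) give
$$\sum_k\mathbb E\langle\Psi_k,S\rangle^2\le(1+o(1))\,n\omega\Gamma/4 .$$
By Cauchy–Schwarz, $\sum_k\mathbb E(\hat\psi_k-\psi_k)^2\ge(1-o(1))\omega\Gamma/n$. The lower bound follows from (A.1).

**Step 6: the upper bound.** Return to the original data with arbitrary $\xi$. Use the leading eigenvector of
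$$\frac dn\sum_i\frac{X_iX_i^T}{X_i^T\Sigma_0^{-1}X_i}=\Sigma^{1/2}\hat C\,\Sigma^{1/2},\qquad\hat C=\frac dn\sum_i\frac{U_iU_i^T}{U_i^TQU_i}.$$
Here $Q=\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}$ satisfies $\|Q-I\|_2=O(\eta)$.

On $\mathcal G$ we have $\|\hat C-I\|_2=O(\eta+\tau)$. With $u$ and $T$ as in Lemma A.2, the risk is at most $(1+o(1))\mathbb E\|T\hat Cu\|_2^2+2e^{-d}$. The total variance of $T\hat Cu$ is at most
$$(1+O(\eta))\frac{d^2}n\,\mathbb E\big[\|TU_1\|_2^2(u^TU_1)^2\big]\le(1+O(\eta))\frac{\Gamma(\Sigma)}n .$$

In an eigenbasis of $Q$, the matrix $\mathbb E\hat C$ is diagonal. Let $\zeta$ be uniform on the sphere. Swapping coordinates $j$ and $k$ shows that the corresponding diagonal entries differ by at most $Cd\eta\,\mathbb E(\zeta_j^2-\zeta_k^2)^2=O(\eta/d)$. Since $Tu=0$, the squared bias is $O(\Gamma(\Sigma)\eta^2/d^2)=o(\Gamma(\Sigma)/n)$.

Finally, each eigenvalue changes by a factor $1+O(\eta)$ over $\Theta_{\rm loc}$, so $\Gamma(\Sigma)=(1+O(\eta))\Gamma$. ∎

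### A.3 Proofs of Theorems 4.2, 4.1 and 3.3

*Proof of Theorem 4.2.* We may assume $\Delta\ne0$. After a fixed invertible linear map of the data, we may also assume that $b=1$, $A=I$ and $A_0^{-1}=I+\Delta$. Write $V_i=(V_i',V_i'')\in\mathbb R^p\times\mathbb R^q$.

**Step 1: a shift that preserves the data.** Let $h=h(V)\in\mathrm{Sym}_q$ be the solution of least Frobenius norm to
$$V_i''^{\,T}hV_i''=-V_i'^{\,T}\Delta V_i',\qquad i=1,\dots,n .$$
It exists almost surely, since $n<N_q$. Then $D=\operatorname{diag}(\Delta,h)$ belongs to $L(V)$. With $\Omega=\operatorname{diag}(I,B)$, define for $z\in[-t,1]$
$$f_z(V,B)=\pi(B+zh)\det(\Omega+zD)^{n/2}\prod_i(V_i^T\Omega V_i)^{-d/2},$$
and set $f_z=0$ where $\pi(B+zh)=0$.

For fixed $V$, the translation $B\mapsto B+zh$ preserves Lebesgue measure. Also $V_i^T(\Omega+zD)V_i=V_i^T\Omega V_i$. By (2.2), $f_z$ is therefore a probability density. Under it, the data $(V_i,V_i^T\Omega V_i)_{i\le n}$ have law $\bar P_{(I+z\Delta)^{-1}}$.

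**Step 2: the size of the shift.** Under $f_0$, write $V_i\propto(Y_i,B^{-1/2}Z_i)$, where $Y_i,Z_i$ are standard Gaussian vectors independent of each other and of $B$. Put
$$U_i=Z_i/\|Z_i\|_2,\qquad w_i=-Y_i^T\Delta Y_i/\|Z_i\|_2^2 .$$
The $w_i$ are i.i.d. and independent of $U$. They are centered because $\operatorname{Tr}\Delta=0$, and
$$\mathbb Ew_i^2=\frac{2\|\Delta\|_F^2}{(q-2)(q-4)},\qquad\mathbb Ew_i^4\le C(\mathbb Ew_i^2)^2 .$$

Lemma A.1 bounds the least-norm solution $h'$ of $U_i^Th'U_i=w_i$. The matrix $B^{1/2}h'B^{1/2}$ solves the system defining $h$, so $\|h\|_F\le\|B\|_2\|h'\|_F$. Moreover, $\|B-I\|_2=O_P(q^{-1/4})$. Hence, on an event $\mathcal A$ of probability $1-o(1)$,
$$\|B-I\|_2\le q^{-1/8},\qquad\|h\|_F^2\le(1+o(1))\frac{n}{N_q\omega_q}\|\Delta\|_F^2=O(1/q).$$

**Step 3: the likelihood ratio.** On $\mathcal A$ and for large $q$, the segment $\{B+zh:z\in[-t,1]\}$ lies where $\pi>0$, and $\|\Omega+zD-I\|_2=o(1)$ along it. Put $\varphi(z)=\log f_z(V,B)$. Then
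$$-\varphi''(z)=q^{3/2}\|h\|_F^2+\frac n2\operatorname{Tr}\big[((\Omega+zD)^{-1}D)^2\big]\le(1+o(1))\frac n2\|\Delta\|_F^2\Big(1+\frac n{N_q\omega_q}\Big).$$
The last bracket equals $1/\omega_q$, so the right side is $(2+o(1))K$.

Thus $\varphi(z)+(1+\varepsilon)Kz^2$ is convex on $[-t,1]$. Comparing its values at $-t$, $0$ and $1$ gives
$$\varphi(0)-\varphi(1)\le(1+\varepsilon)(1+t)K+\frac{\varphi(-t)-\varphi(0)}t .$$
By Markov's inequality, $f_{-t}/f_0>e^x$ has $f_0$-probability at most $e^{-x}$. So, outside a set of $f_0$-probability at most $e^{-x}+o(1)$,
$$f_0\le\exp\{(1+\varepsilon)(1+t)K+x/t\}f_1 .$$
Integrating over $E$ completes the proof. ∎

**A block construction.** Let $p=1+km$, and split $\{2,\dots,p\}$ into $k$ blocks of size $m$. Choose $j_l$ uniformly from block $l$, independently over $l$. For $a\to0$ with $ka^2<1$, put
$$u=\sqrt{1-ka^2}\,e_1+a\sum_{l=1}^ke_{j_l},\qquad A=I+\gamma uu^T,\qquad\Sigma=\operatorname{diag}(A,bB^{-1}).$$
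Here $b\le1/2$, and $B$ is drawn independently from (4.1). For large $q$, the leading eigenvector of $\Sigma$ is $(u,0)$ and $\lambda_1/\lambda_2=1+\gamma$.

Fix a block $l$, and reveal the indices chosen in the other blocks. Let $p_*$ be the largest achievable probability of identifying $j_l$. By symmetry, it is the same for every block and every revealed choice.

If $\varpi$ is the posterior probability vector of $j_l$, the Bayes risk for estimating $e_{j_l}$ is $1-\mathbb E\|\varpi\|_2^2\ge1-p_*$. Summing over blocks and using (A.1), every estimator has Bayes risk at least
$$ka^2(1-ka^2)(1-p_*). \tag{A.11}$$

To bound $p_*$, define
$$u^0=\frac{u-ae_{j_l}}{\sqrt{1-a^2}},\qquad A_0^{-1}=I-\frac{\gamma\,u^0(u^0)^T}{1+\gamma-\gamma a^2}.$$
The matrix $A_0$ does not depend on $j_l$ and is positive definite once $\gamma a^2<1$. We have $\Delta=\gamma(uu^T-vv^T)$, where $v=A^{1/2}u^0/\sqrt{1+\gamma-\gamma a^2}$ is a unit vector. Therefore
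$$\operatorname{Tr}\Delta=0,\qquad\|\Delta\|_F^2=\frac{2\gamma^2a^2}{1+\gamma-\gamma a^2},\qquad K=(1+o(1))\frac{na^2}{2g\omega_q}.$$

Apply Theorem 4.2 to the $m$ disjoint events on which a rule selects each possible index, and average. Whenever the conditions of that theorem hold,
$$p_*\le m^{-1}\exp\{(1+\varepsilon)(1+t)K+x/t\}+e^{-x}+o(1). \tag{A.12}$$

*Proof of Theorem 4.1.* Fix $\vartheta\in(0,1)$ and take
$$k=s-1,\qquad m=\Big\lfloor\frac{d/s}{\log(d/s)}\Big\rfloor,\qquad b=\frac12,\qquad a^2=\frac{2\vartheta g\omega\log m}n .$$
Then $p=o(d)$, $\omega_q/\omega\to1$, $\log m\sim\log(d/s)$ and $ka^2\to0$. Also $n\|\Delta\|_F^2=O(\log d)$, so Theorem 4.2 applies. For large $d$, the prior is supported in $\Theta_s$.

Here $K=(\vartheta+o(1))\log m$. Choose $\varepsilon$ and $t$ with $(1+\varepsilon)(1+t)\vartheta<1$. Then (A.12) gives $\limsup p_*\le e^{-x}$ for every $x$, so $p_*\to0$. Apply (A.11) and (2.1), and let $\vartheta\uparrow1$. ∎

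*Proof of Theorem 3.3.* Take $m=2$, $k=\max(1,\lfloor\varepsilon_0r\rfloor)$, $b=1/(2d)$ and $a^2=c_0/n$. Choose $\varepsilon_0\le1/4$ so small that $\omega_q\ge\omega_0/2$ for large $d$. Then $r^*(\Sigma)\le p+1\le r$.

Use (A.12) with $\varepsilon=1$, $t=20$ and $x=2$. For small $c_0$ we have $42K\le0.05$ and $ka^2\le1/2$. Hence $p_*\le e^{0.15}/2+e^{-2}+o(1)<3/4$. By (A.11) and (2.1), the risk is at least $ka^2/8\ge cr/n$. ∎

### A.4 Proofs of Results in Section 5

*Proof of Theorem 5.1.* Write $\Sigma^{1/2}\hat\Omega\Sigma^{1/2}=I+E$. On $\mathcal G$, the true precision matrix is feasible in (5.1), and the maximizer is unique by strict concavity. Moreover, $E\in L(U)$ and $\|E\|_2\le3\tau$ for large $d$.

Optimality against the true matrix gives $\operatorname{Tr}[E(I+E)^{-1}]\ge0$. Hence
$$\frac{\|E\|_F^2}{1+3\tau}\le\operatorname{Tr}[E^2(I+E)^{-1}]\le\operatorname{Tr}E=\langle\Pi_UI,E\rangle\le\sqrt R\,\|E\|_F .$$
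Put $F=(I+E)^{-1}-I$ on $\mathcal G$, and $F=0$ otherwise. Then
$$\|F\|_2=O(\tau),\qquad\|F\|_F\le(1+O(\tau))\sqrt R. \tag{A.13}$$

The program is affine equivariant. So $F$ depends only on $U$ and has a conjugation-invariant law. With $u$ and $T$ as in Lemma A.2, (A.2) and (A.8) give
$$\mathbb E\|TFu\|_2^2=\Gamma(\Sigma)\frac{\mathbb E\|F^\circ\|_F^2}{2(N-1)}\le(1+o(1))\,\Gamma(\Sigma_0)\frac\omega n .$$
Lemma A.2 bounds the risk on $\mathcal G$ by $1+o(1)$ times this quantity. The contribution $2e^{-d}$ of $\mathcal G^c$ is negligible, since $\Gamma(\Sigma_0)\omega/n\ge\delta/N^2$. ∎

*Proof of Theorem 5.2.* By (2.1) and Theorem 4.1, only the upper bound remains. Fix $\varepsilon>0$ and set
$$\sigma^2=(1+\varepsilon)g\omega/n,\qquad\theta^2=2\sigma^2\log(d/s),\qquad\ell_0^2=(d-1)\sigma^2/g .$$
The bounds (A.13) hold for every $\Sigma$, and now $\tau^2=O(1/d)$. By Lemma A.2, on $\mathcal G$ and for a suitable sign of $\tilde u$,
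$$\|\tilde u-u-TFu\|_2=O(\tau^2)=O(1/d). \tag{A.14}$$

By invariance, the projection of $Fu$ onto $u^\perp$ can be written as $\ell\zeta$. Here $0\le\ell\le\|Fu\|_2$, and $\zeta$ is uniform on the unit sphere of $u^\perp$ and independent of $\ell$. We claim that
$$\mathbb E(\ell-\ell_0)_+^2=O(d^{-2}). \tag{A.15}$$

Indeed, $\|Fu\|_2$ has the law of $\|F\zeta'\|_2$ for an independent uniform unit vector $\zeta'\in\mathbb R^d$. Given $U$, the variance of $\|F\zeta'\|_2$ is at most $\|F\|_2^2/(d-1)=O(d^{-2})$, by the spherical Poincaré inequality. By (A.13), its conditional mean is at most $\bar\ell=(1+C\tau)\sqrt{R/d}$.

By (A.8), $\mathbb E\bar\ell^2\le\ell_0^2$ for large $d$. Lemma A.3 then gives
$$\mathbb E(\bar\ell-\ell_0)_+^2\le\operatorname{Var}(\bar\ell^2)/\ell_0^2=O(d^{-3}).$$
This proves (A.15).

Put $w=\min(\ell,\ell_0)\,T\zeta$. Since $\|T\|_2^2\le g$, each coordinate satisfies $\mathbb Ew_j^2\le\sigma^2$ and $\mathbb P(|w_j|>x)\le2e^{-x^2/(2\sigma^2)}$. In particular,
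$$\mathbb E(|w_j|-\theta)_+^2\le4\sigma^2e^{-\theta^2/(2\sigma^2)}=4\sigma^2s/d .$$
Soft thresholding $u+w$ therefore has mean squared error at most
$$s(\theta+\sigma)^2+4s\sigma^2=(2+o(1))\,s\sigma^2\log(d/s).$$

Soft thresholding is 1-Lipschitz. By (A.14) and (A.15), replacing $u+w$ by $\tilde u$ on $\mathcal G$ adds at most $O(1/d)$ to the root mean squared error. This is negligible because $\sigma\asymp1/d$. The contribution of $\mathcal G^c$ is also negligible.

Finally, $|\sin\angle(v,u)|\le\|v-u\|_2$ for every $v$, with an arbitrary direction used when $v=0$. Letting $\varepsilon\to0$ slowly completes the proof. ∎

### A.5 Auxiliary Lemmas

**Lemma A.1.** Let $U_1,\dots,U_n$ be independent and uniform on the unit sphere in $\mathbb R^q$. Suppose that $n,q\to\infty$ and that $\omega_q$ is bounded below by a positive constant. Let $D_i$ be the Frobenius distance from $U_iU_i^T$ to the span of the other $U_jU_j^T$.

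(i) The event $\mathcal D=\{\min_iD_i^2\ge\omega_q-2q^{-1/4}\}$ has probability at least $1-2ne^{-c\sqrt q}$.

(ii) Let $w_i$ be i.i.d., centered and independent of $U$, with variance $\sigma^2$ and fourth moment at most $C\sigma^4$. The least-norm solution of $U_i^Th'U_i=w_i$ satisfies $\|h'\|_F^2\le(1+o_P(1))\,n\sigma^2/\omega_q$.

*Proof.* For symmetric $H$,
$$\mathbb E(U_1^THU_1)^2=\frac{2\|H\|_F^2+(\operatorname{Tr}H)^2}{q(q+2)}. \tag{A.16}$$
Condition on all points except $U_i$. Sum (A.16) over an orthonormal basis of the orthogonal complement of $\operatorname{span}\{U_jU_j^T:j\ne i\}$. This shows that the conditional mean of $D_i^2$ is at least
$$\frac{2(N_q-n+1)}{q(q+2)}\ge\omega_q-\frac1q.$$
The map $U_i\mapsto D_i^2$ is $2\sqrt2$-Lipschitz. Concentration on the sphere and a union bound prove (i).

For (ii), let $G_{ij}=(U_i^TU_j)^2$. Then $\|h'\|_F^2=w^TG^{-1}w$ and $(G^{-1})_{ii}=D_i^{-2}$.

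For $i\ne j$, project $U_iU_i^T$ and $U_jU_j^T$ orthogonally off the other $n-2$ matrices. Let $c_{ij}$ be the inner product of the two residuals. By the Schur complement formula, the corresponding $2\times2$ block of $G^{-1}$ is the inverse of their Gram matrix. That Gram matrix has determinant at least $D_i^2D_j^2$. Thus
$$|(G^{-1})_{ij}|\le|c_{ij}|/(D_i^2D_j^2).$$

Now $c_{ij}=U_j^THU_j$ for a matrix $H$ independent of $U_j$ with $\|H\|_F\le1$. So $\mathbb Ec_{ij}^2\le1/q$ by (A.16). It follows that
$$\mathbb E\big[\|G^{-1}\|_F^2\mathbb 1_{\mathcal D}\big]\le C(n+n^2/q)=o(n^2).$$

Given $U$ in $\mathcal D$, the mean of $w^TG^{-1}w$ is at most $(1+o(1))n\sigma^2/\omega_q$, and its variance is at most $C\sigma^4\|G^{-1}\|_F^2$. Chebyshev's inequality proves (ii). ∎

**Lemma A.2.** Suppose that $\lambda_2(\Sigma)/\lambda_1(\Sigma)$ is bounded away from one. Let $u=u_1(\Sigma)$ and
$$T=\sum_{k\ge2}\frac{\sqrt{\lambda_1\lambda_k}}{\lambda_1-\lambda_k}\,u_k(\Sigma)u_k(\Sigma)^T,$$
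so that $Tu=0$ and $\|T\|_F^2=\Gamma(\Sigma)$. If $F$ is symmetric and $\|F\|_2\le c$, the leading eigenvector of $\Sigma^{1/2}(I+F)\Sigma^{1/2}$ is proportional to $u+z$, where $z\perp u$ and
$$\|z-TFu\|_2\le C\|F\|_2\|TFu\|_2 .$$

*Proof.* Scale so that $\lambda_1=1$. Let $\hat\Sigma$ be the perturbed matrix and $\hat\lambda$ its top eigenvalue. A subscript $\perp$ denotes compression to $u^\perp$. The eigenvector equation is
$$(\hat\lambda I-\hat\Sigma_\perp)z=(I-\Sigma_\perp)TFu .$$
The two matrices in parentheses differ by at most $2\|F\|_2$ in spectral norm, and $(I-\Sigma_\perp)^{-1}$ is bounded. A Neumann series gives the result. ∎

**Lemma A.3.** If $n/N\to\alpha\in(0,1)$, then $\operatorname{Var}R=O(d^{-2})$.

*Proof.* Let $\Pi'$ and $R'$ be defined as $\Pi_U$ and $R$, but from the first $n-1$ points. Put $H=\Pi'I$. Then
$$\operatorname{Tr}H=\|H\|_F^2=R',\qquad R'-R=(U_n^THU_n)^2/D_n^2 .$$
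We always have $0\le R'-R\le d$. Also
$$R'\le\Big\|I-\frac d{n-1}\sum_{i<n}U_iU_i^T\Big\|_F^2\le C$$
with probability at least $1-2e^{-d}$.

Representing $U_n$ as a normalized Gaussian vector gives
$$\mathbb E[(U_n^THU_n)^4\mid H]\le C(|\operatorname{Tr}H|+\|H\|_F)^4/d^4.$$
Together with Lemma A.1(i), this yields $\mathbb E(R'-R)^2=O(d^{-4})$. By the Efron–Stein inequality, $\operatorname{Var}R\le n\,\mathbb E(R'-R)^2=O(d^{-2})$. ∎
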